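# Lasry–Lions Regularization and the Characterization of Hilbertizable Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasry–Lions method regularizes a function on a Hilbert space by an infimal convolution followed by a supremal one. We show that if two convolutions, with arbitrary kernels, turn every 1-Lipschitz function on a Banach space $X$ into a Fréchet differentiable function, then $X$ is isomorphic to a Hilbert space. The same conclusion holds for any finite number of convolutions whose kernels are rescalings $tk(\cdot/t)$ of one supercoercive function $k$, uniformly convex and uniformly smooth on bounded sets. On the other hand, a suitable infinite product of such convolutions regularizes on every superreflexive space, and three convolutions with unrelated kernels suffice on $\ell_p$, $1<p<\infty$.

*AMS subject classification:* 46B20, 46C15, 49J50, 49L25.
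*Keywords:* differentiability, Hopf–Lax formula, infimal convolution, regularization, value function.

## 1 Introduction

Among optimal value functions, those defined by convolution have a special place. Given a function $K$ on a Banach space $X$, they are obtained as
$$I_Kf(x):=\inf_{y\in X}\big(f(y)+K(x-y)\big),\qquad S_Kf(x):=\sup_{y\in X}\big(f(y)-K(y-x)\big).$$
These operators preserve order and Lipschitz rates and commute with translations. For $K=tk(\cdot/t)$, with $k$ convex, they are the Hopf–Lax semigroups of a Hamilton–Jacobi equation. One convolution is not enough to make a nonconvex function differentiable. Lasry and Lions [10] found that in a Hilbert space two are enough, with quadratic kernels (see also [1], [2]).

Penot [14] obtains strict differentiability of value functions from the behavior of derivatives along approximate solutions. He applies this to one convolution with a smooth, uniformly convex kernel, and closes by pointing to iteration as a way to dispense with convexity assumptions on the data. The known extensions of the Lasry–Lions theorem to Banach spaces [5], [8], [16], however, modify the process. For instance, [5] uses convex envelopes and kernels which are not translation invariant, and [8] uses an insertion theorem. To our knowledge it has not been decided whether convolutions alone can do the work.

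Our purpose is to answer this question for the Lasry–Lions process and its iterates. We prove that two convolutions can make all 1-Lipschitz functions Fréchet differentiable only if $X$ is *Hilbertizable*, that is, isomorphic to a Hilbert space (Theorem 4.2). The kernels need not be convex, smooth or related to each other, and no estimate on the derivatives is assumed. We then consider the Hopf–Lax semigroups of a supercoercive kernel which is uniformly convex and uniformly smooth on bounded sets. If $X$ is not Hilbertizable, no finite product of them yields even Gâteaux differentiability for all 1-Lipschitz data (Theorem 5.7). This covers all powers $\|\cdot\|^r$, $r>1$, of the norm of $L_p(0,1)$ for $1<p<\infty$, $p\ne2$.

Two positive results show the limits of these statements. For each such kernel, an infinite product with rapidly decreasing times does regularize (Theorem 6.1). Moreover, on $\ell_p$, $1<p<\infty$, three convolutions with unrelated kernels regularize (Theorem 6.2), so that three is the least possible number when $p\neq2$.

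A strongly convex function with Lipschitzian derivative exists only on a Hilbertizable space (see [3]). This confines the usual proof of the Lasry–Lions theorem to such spaces, but it does not rule out mere differentiability. The mechanism we exploit is that a corner in the data forces a comparison between second derivatives of the kernel at different points. In finite dimensions it appears in Lions and Souganidis [12, Theorem 1.4], for sharp second order estimates, and in Loeper's work [13] on optimal transport. The new points are to extract type and cotype from this comparison and to reproduce it through any number of convolutions.

Section 2 gathers definitions and known tools. Section 3 is devoted to second differences of convex functions. The nondifferentiability results are proved in sections 4 and 5, and the regularization results in section 6.

We denote by $\mathcal L$ the set of real functions on $X$ which are Lipschitzian with rate 1, by $B(x,r)$ an open ball and by $K^*$ the Fenchel conjugate of $K$. We set $\Delta_hf(x):=f(x+h)+f(x-h)-2f(x)$. The letter $F$ always denotes a finite dimensional subspace of $X^*$, with annihilator $F_\perp\subset X$. The norm of $F^*=X/F_\perp$ is written $|x|_F$. We set $K^F(x):=\inf K(x+F_\perp)$. This is the greatest $F_\perp$-invariant minorant of $K$, and its conjugate on $F$ is $K^*|_F$.

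## 2 Preliminaries

**Definition 2.1** A *kernel* is a proper function $K:X\to\mathbb R\cup\{+\infty\}$ such that $K-\|\cdot\|$ is bounded below. A map $R:\mathcal L\to\mathcal L$ is *regularizing* if $Rf$ is Fréchet differentiable on $X$ for every $f\in\mathcal L$.

The condition on $K$ just means that $I_K$ and $S_K$ map $\mathcal L$ into itself. The involution $g\mapsto-g(-\cdot)$ exchanges $I_K$ and $S_K$. Two convolutions of the same kind merge into one. Since $S_Kg\le f$ iff $g\le I_Kf$, one has
$$I_KS_KI_K=I_K,\qquad S_KI_KS_K=S_K. \tag{2.1}$$
Thus $I_K(\mathcal L)=\{g\in\mathcal L:I_KS_Kg\le g\}$. This set is stable under translations, addition of constants and real-valued infima. It contains the affine members of $\mathcal L$, hence the concave ones. In particular, a single convolution is never regularizing if $X\ne\{0\}$.

**Example 2.1** ([10], [1]) Let $Q=|\cdot|^2$ on a Hilbert space and let $f$ be Lipschitzian. Then $\varphi:=Q-I_Qf$ is convex, and $g:=S_{2Q}I_Qf$ is given by $g(x)=2Q(x)-I_Q\varphi(2x)$. By the smoothness of the Moreau envelope, $|g(x+h)-g(x)-\langle Dg(x),h\rangle|\le2Q(h)$.

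**Definition 2.2** A function $k:X\to\mathbb R$ is *regular* if

(r1) $k$ is convex and $k\ge k(0)=0$;

(r2) $k$ and $k^*$ are finite and Fréchet differentiable, and their derivatives are uniformly continuous on bounded sets.

Under (r1), condition (r2) amounts to saying that $k$ is supercoercive and is bounded, uniformly convex and uniformly smooth on bounded sets [18, §3.6]. Regular functions exist exactly on superreflexive spaces [6, Chapters IV and V]. If $k$ is regular, so is $k^*$, and $Dk^*=(Dk)^{-1}$.

The difficulty with nonquadratic kernels is that their curvature varies from point to point.

**Example 2.2** On $\mathbb R$, let $k(x)=x^4$, and let $g(x)=-(x-2)^2$ on $[1,3]$, $g=+\infty$ elsewhere. Then $g+k$ is convex and bounded below. Yet for $t>1$ the infimum defining $I_{tk}g(2)$ is attained at both points $2\pm(2t)^{-1/2}$, and $I_{tk}g$ is not differentiable at $2$. So in [14, Theorem 6.1] the convexity of $g+ak$ should be required for all translates of $k$, as its proof does.

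Besides the Borsuk–Ulam theorem we use the following results. Let $T_2(E)$ be the least $T$ such that $\mathbb E\|\sum\gamma_ix_i\|^2\le T^2\sum\|x_i\|^2$ for all finite families in $E$, the $\gamma_i$ being independent standard Gaussian variables.

- The $L_2$ norm of $\|\sum\gamma_ix_i\|$ is at most a universal multiple of its median [11, Chapter 3].
- A space of type 2 and cotype 2 is Hilbertizable (Kwapień [9]). The cotype 2 constant of $F$ is at most $T_2(F^*)$. Hence, if $X$ is not Hilbertizable, $\max(T_2(F),T_2(F^*))$ is unbounded as $F$ ranges over the subspaces containing a given $F_0$.
- Any family of at least $(d+1)(N-1)+1$ points of a $d$-dimensional affine space has a partition into $N$ parts whose convex hulls have a common point (Tverberg [17]).
- A bounded continuous function on a closed ball of a reflexive space has arbitrarily small linear perturbations with a *strong* minimum, meaning that all minimizing sequences converge (Stegall [15]).

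## 3 Second Differences of Convex Functions

We first show that a large type 2 constant forces a convex function to be very curved in many directions at one point.

**Lemma 3.1** *Given $R,\ell,c,M>0$ and an integer $r\ge1$, there exists $T$ with the following property. Let $E$ be finite dimensional with $T_2(E)>T$. Let $\Phi\ge0$ be convex and Lipschitzian with rate $\ell$ on $\overline B(0,R)\subset E$, with $\Phi(0)\le c/16$ and $\Phi\ge c$ on the boundary. Then there are $x\in B(0,R)$ and an $r$-dimensional subspace $V$ such that $\Delta_h\Phi(x)\ge2M\|h\|^2$ for all small $h\in V$.*

**Proof** By scaling we may take $R=\ell=1$. Extend $\Phi$ to a nonnegative convex function with rate 1 on $E$; then $\Phi\ge c$ off $B(0,1)$. If $T$ is large, there is a map $U:\mathbb R^n\to E$, $Uy=\sum y_ix_i$, with $\mathbb P(\|U\gamma\|\ge1)\ge1/2$ and with $S:=\sum\|x_i\|^2$ as small as we wish. Let
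$$g(y):=\min_{y'}\Big(\Phi(Uy')+\frac S{2c}|y-y'|^2\Big).$$
Since $\Phi\circ U$ has rate $\sqrt S$, we have $\Phi\circ U-c/2\le g\le\Phi\circ U$. Moreover $g$ is convex and nonnegative, and its gradient has rate $S/c$.

Let $\chi(\tau)=\tau-\tau^2/c$ for $\tau\le c/2$ and $\chi(\tau)=c/4$ beyond. Then $\mathbb E\chi(g(\gamma))-\chi(g(0))\ge c/16$. By the heat equation, the Laplacian of the $C^{1,1}$ function $\chi\circ g$ has essential supremum at least $c/8$. This Laplacian is a.e. at most $\chi'(g)\operatorname{tr}D^2g$. So there is a point $y$ with $g(y)<c/2$ at which $A:=D^2g(y)$ exists and $\operatorname{tr}A>c/9$. Let $y'$ be the corresponding minimizer and $x:=Uy'$. Then $\Phi(x)<c$, so $\|x\|<1$, and
$$\Delta_{Uz}\Phi(x)\ge\Delta_zg(y)=\langle Az,z\rangle+o(|z|^2). \tag{3.1}$$

Discard the indices $i$ with $A_{ii}\le8rM\|x_i\|^2$. They contribute at most $8rMS$ to the trace. Choose a remaining index $i$ and discard all $j$ with $A_{ij}^2>A_{ii}A_{jj}/4r^2$. Since $\sum_jA_{ij}^2\le\|A\|A_{ii}$, these contribute at most $4r^2S/c$. For $S$ small, this choice can be repeated $r$ times. For $z$ supported by the chosen indices,
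$$\langle Az,z\rangle\ge\tfrac12\sum A_{ii}z_i^2\ge4M\|Uz\|^2 .$$
Thus $A$ is positive definite on this coordinate subspace. By (3.1), $U$ is injective on it and its image $V$ is as required. ■

In a Hilbert space the function $k=\frac12|\cdot|^2$ satisfies $\Delta_\xi k^*(p)+\Delta_vk(w)\ge2\langle\xi,v\rangle$. Outside Hilbertizable spaces such an inequality fails, even under orthogonality constraints.

**Proposition 3.2** *Suppose $X$ is not Hilbertizable. Let $\varepsilon>0$ and $F_0$ be given. Let $K,L:X\to\mathbb R_+$ be convex, coercive and bounded on bounded sets. Suppose $L(0)=0$ and that $L$ and all $L^F$ with $F\supset F_0$ are Fréchet differentiable. Then there are $F\supset F_0$ and a sequence of elements $(p,\xi,w,v)\in F^2\times X^2$ along which $\delta:=\langle\xi,v\rangle$ is positive and tends to $0$ and, with $q:=DL^F(w)$,*

(a) *$v\in(F_0)_\perp$, $\langle p-q,v\rangle=0$ and $\|q\|<\varepsilon$;*

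(b) *$K^*(p\pm\xi)$ are finite and $\Delta_\xi K^*(p)+\Delta_vL^F(w)\le\varepsilon\delta$.*

*If $K$ and $L$ are regular, one can also ensure that $\|p\|<\varepsilon$, $\xi\to0$ and $v\to0$.*

**Proof** Choose $\rho\in(0,\varepsilon/2)$ such that $K^*$ and $L^*$ are bounded and Lipschitzian on $\overline B(0,\rho)$. We have $L^*\ge L^*(0)=0$. Since $L(x)=o(\|x\|)$, the number $c:=\inf_{\|q\|=\rho}L^*(q)$ is positive. Choose $R$ and $c'>0$ with $K(0)\le c'/16$ and $K\ge c'$ off $B(0,R)$. In the regular case any $R$ will do. As then $0\le K^F(x)\le o(|x|_F)$ uniformly in $F$, we take $R$ so small that $\|DK^F(x)\|<\varepsilon$ for $|x|_F<R$.

Let $r:=\dim F_0+3$. Suppose $\Psi$ is convex and $|\Psi|\le b$ on the closed ball of radius $\rho'$ of an $r$-dimensional space. Then there are an interior point $y$ and an affine function $\alpha$ with
$$0\le\Psi(y+h)-\alpha(h)\le C\|h\|^2\quad\text{for small }h, \tag{3.2}$$
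where $C=3br/\rho'^2$. Indeed, it suffices to maximize $\Psi-3b|\cdot|^2/\rho'^2$ for a Euclidean norm with $\|\cdot\|\le|\cdot|\le\sqrt r\|\cdot\|$. Fix $C$ valid for all restrictions of the $L^F$, with $\rho'=c/\rho$, and of $K^*$, with $\rho'=\rho$. Take $M\ge1$ with $2+8C\le\varepsilon\sqrt M$. By Kwapień's theorem there is $F\supset F_0$ such that Lemma 3.1 applies to $K^F$ on $F^*$ or to $L^*$ on $F$.

*First case.* The lemma gives $x$ and $V\subset F^*$ for $K^F$. Let $w\in V$ be given by (3.2) for $L^F|_V$. Then $L^*(q)\le\langle q,w\rangle$ and $|w|_F<c/\rho$, which force $\|q\|<\rho$. By the Borsuk–Ulam theorem, each small sphere of $V$ contains some $h$ annihilating $F_0$ with
$$K^F(x+h)-K^F(x-h)=2\langle q,h\rangle .$$
For $p_\pm\in\partial K^F(x\pm h)$ we get $\pm\langle p_\pm-q,h\rangle\ge\frac12\Delta_hK^F(x)\ge M\|h\|^2$. So $[p_-,p_+]$ contains a segment $[p-\xi,p+\xi]$ with $\langle p-q,h\rangle=0$ and $\langle\xi,h\rangle=M\|h\|^2$. On it, the slopes of $K^*$ in the direction $\xi$ lie between $\langle\xi,x-h\rangle$ and $\langle\xi,x+h\rangle$. Hence $\Delta_\xi K^*(p)\le2M\|h\|^2$. For $v:=\sqrt Mh$ we have $\Delta_vL^F(w)\le2CM\|h\|^2$ and $\delta=M^{3/2}\|h\|^2$. This gives (a) and (b).

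*Second case.* The lemma gives $q_0\in B(0,\rho)$ and $V\subset F$ for $L^*|_F$. Let $p_0\in V$ be given by (3.2) for $K^*|_V$. The function $\zeta\mapsto\Delta_\zeta L^*(q_0)$ is even and convex near $0$ in $F$. Apply the Borsuk–Ulam theorem to the gradients of its even mollifications and pass to the limit. On each small sphere of $V$ we find $\zeta$, together with $w_\pm\in\partial(L^*|_F)(q_0\pm\zeta)$, such that $w_+-w_-$ annihilates $F_0$, $p_0$ and $q_0$.

Since $\langle\zeta,w_+-w_-\rangle\ge2M\|\zeta\|^2$, the segment $[w_-,w_+]$ contains a concentric segment $[w-v,w+v]$ with $\langle\zeta,v\rangle=M\|\zeta\|^2$. On it, $|\langle DL^F,v\rangle|\le\langle\zeta,v\rangle$. Thus $\Delta_vL^F(w)\le2M\|\zeta\|^2$, and $\langle p-q,v\rangle=0$ for some $p\in[p_0-\zeta,p_0+\zeta]$. For $\xi:=\sqrt M\zeta$, (3.2) gives $\Delta_\xi K^*(p)\le8CM\|\zeta\|^2$, while $\delta=M^{3/2}\|\zeta\|^2$. As $\zeta\to0$, the points $w$ stay bounded and cluster in the convex set $\partial(L^*|_F)(q_0)$, so $q\to q_0$. This gives (a) and (b).

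In the regular case $K^F$ and $L^*|_F$ are of class $C^1$, so $p_+-p_-\to0$ and $w_+-w_-\to0$ respectively. Lifting $v$ to $X$ with $\|v\|\le2|v|_F$, we get the last assertion. ■

## 4 Nondifferentiability of Double Convolutions

Replacing a kernel $K$ by $I_K\|\cdot\|$ does not change $I_K$ or $S_K$ on $\mathcal L$. So in this section we assume that the kernels belong to $\mathcal L$. Then $\mathcal G:=I_K(\mathcal L)$ contains $K$ and all $K^F$.

**Lemma 4.1** *Suppose $S_LI_K$ is regularizing. Then:*

(i) *$L$ and all $L^F$ are Fréchet differentiable;*

(ii) *if $g\in\mathcal G$ and $g\le L$, then $DL$ is constant on $[g=L]$, and the same holds with $L^F$ in place of $L$ when $g$ is $F_\perp$-invariant;*

(iii) *$L$ is convex.*

**Proof** The concave functions $-\|\cdot\|$ and $-|\cdot|_F$ belong to $\mathcal G$. Their images under $S_L$ are $-L(-\cdot)$ and $-L^F(-\cdot)$, whence (i). If $g\le L$ and $g(y)=L(y)$, then $S_Lg\ge L(y)-L(y-\cdot)$, with equality at $0$. So $DL(y)=D(S_Lg)(0)$. For invariant $g$ one has $S_Lg=S_{L^F}g$, and (ii) follows.

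Suppose $\lambda(a):=L(w+av)$ is not convex. For small $\mu>0$ the function $\lambda(a)+\mu a^2$ is supercoercive and nonconvex, so one of its affine minorants touches it twice. Hence $\lambda$ has a strictly concave quadratic minorant $\ell$ touching it at two points, and $\lambda'$ takes different values there. The concave function $g(x):=\sup_a(\ell(a)-\|x-w-av\|)$ belongs to $\mathcal G$ and contradicts (ii). ■

**Theorem 4.2** *A Banach space $X$ is Hilbertizable if, and only if, some product of two convolutions is regularizing.*

**Proof** Necessity is Example 2.1. For the converse, by section 2 we may suppose that $S_LI_K$ is regularizing. Assume $X$ is not Hilbertizable.

By Ekeland's principle and a translation of $L$, we may assume that $q_0:=DL(0)$ has norm less than $1/4$. Apply Proposition 3.2 to $K^{**}-q_0$ and $L-q_0$, normalized by constants, with $F_0=\mathbb Rq_0$ and $\varepsilon=1/200$. Adding $q_0$ back, we get $F$ and elements satisfying (b) for $K$ and $L$, with
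$$q=DL^F(w),\qquad\|q\|<1/3,\qquad\langle p-q,v\rangle=0 .$$

*A chord along which $L^F$ is almost affine.* The function $\lambda(a):=L^F(w+av)-L^F(w)-a\langle q,v\rangle$ is nonnegative, convex, coercive and of class $C^1$, and $\lambda(1)\le\varepsilon\delta$. There are $a_1\ge0$ and $a_2=a_1+1/2$ with
$$\lambda'(a_1)=0<\lambda'(a_2)\le2\varepsilon\delta,\qquad\lambda(a_2)\le\varepsilon\delta .$$
Indeed, take $a_2=1/2$ if $\lambda'(1/2)>0$, and take $a_2$ just beyond the last zero of $\lambda'$ otherwise. Let $\ell$ be the affine interpolant of $\lambda$ at $a_1,a_2$, and let $d(a):=\min(a-a_1,a_2-a)$. Then $\ell-\lambda\le2\varepsilon\delta\,d$ on $[a_1,a_2]$.

Since $\|q\|<1/3$, the points $w+av$ with $0\le a\le a_2$ stay in a bounded subset of $F^*$. They minimize $L^F-q$ up to $\varepsilon\delta$. By compactness, for $\delta$ small we have $\|DL^F\|\le1/2$ at all of them.

*A member of $\mathcal G$ which sags along this chord.* Let $z$ minimize $K^F-p$ up to $\varepsilon\delta$, and let $\varphi_0:=K^F(z+\cdot)-K^F(z)$. The two numbers $K^*(p\pm\xi)+K^F(z)-\langle p\pm\xi,z\rangle$ are nonnegative, and their sum is at most $3\varepsilon\delta$. By the Fenchel inequality,
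$$\varphi_0(x)\ge\langle p,x\rangle+|\langle\xi,x\rangle|-3\varepsilon\delta .$$
So $\varphi_1(x):=\inf_{b\in\mathbb R}\big(\varphi_0(x-bv)+b\langle q,v\rangle+\delta|b|/2\big)$ defines an $F_\perp$-invariant member of $\mathcal G$. The function $\kappa(a):=\varphi_1(av)-a\langle q,v\rangle$ satisfies
$$\delta|a|/2-3\varepsilon\delta\le\kappa(a)\le\delta|a|/2 .$$
For $x=av$, only the $b$ with $|a-b|\le6\varepsilon$ matter in the infimum. Thus $\kappa$ is affine with slope $\pm\delta/2$ for $\pm a\ge6\varepsilon$.

By the intermediate value theorem there are a constant $c$ and a point $a_0$, within $4\varepsilon$ of $(a_1+a_2)/2$, such that $\chi:=\kappa(\cdot-a_0)+c$ agrees with $\lambda$ at $a_1$ and $a_2$. The description of $\kappa$ gives $\ell-\chi\ge\delta d/4$ on $[a_1,a_2]$. Hence
$$\tfrac14\chi+\tfrac34\ell\le\lambda\quad\text{on }[a_1,a_2]. \tag{4.1}$$

*Conclusion.* Put $\alpha(a):=L^F(w)+a\langle q,v\rangle$. Translating $\varphi_1$ and adding a constant, we get $\varphi\in\mathcal G$ with $\varphi(w+av)=\chi(a)+\alpha(a)$. The function
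$$\psi(x):=\max_{a_1\le a\le a_2}\big(\ell(a)+\alpha(a)-|x-w-av|_F\big)$$
is concave, so $g:=\min(\varphi,\psi)\in\mathcal G$. Given $x$, let $a$ attain this maximum, and put $y:=w+av$ and $\rho:=|x-y|_F$. By (4.1) and $\|DL^F(y)\|\le1/2$,
$$g(x)\le\tfrac14\big(\varphi(y)+\rho\big)+\tfrac34\big(\ell(a)+\alpha(a)-\rho\big)\le L^F(y)-\rho/2\le L^F(x).$$
Equality holds at $w+a_1v$ and $w+a_2v$, where $DL^F$ takes different values. This contradicts Lemma 4.1(ii). ■

## 5 Nondifferentiability of Iterated Convolutions

In this section $X$ is not Hilbertizable and $k$ is regular. We set $H:=k^*$ and $k_t:=tk(\cdot/t)$, and we write $I_t,S_t$ for the convolutions with $k_t$. They form semigroups. Let
$$\beta(p',p):=H(p')-H(p)-\langle p'-p,DH(p)\rangle,$$
$$k_{t,p}(x):=k_t(x+tDH(p))-k_t(tDH(p))=\max_{p'}\big(\langle p',x\rangle-t\beta(p',p)\big).$$
Thus $k_{t,p}$ is the translate of $k_t$ normalized to have value $0$ and derivative $p$ at $0$.

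After the first convolution we can no longer choose the data freely. We therefore construct at each stage a corner where many smooth pieces meet, each of which can be perturbed independently. These pieces are used to build the corner of the next stage.

A *$t$-sheet* is a function
$$\varphi(x)=\max\{\langle p,x+z\rangle-tH(p)+c:(p,c)\in\Sigma\},$$
where $z\in X$ and $\Sigma\subset X^*\times\mathbb R$ is the sum of a polytope and some $F\times\{0\}$. A sheet is convex, weakly continuous and of class $C^1$, and $D\varphi(x)$ is the optimal $p$. It lies below a translate of $k_t$ plus a constant.

A *perturbation of order $n$* replaces $z$ by some $z'$ and $\Sigma$ by $\Sigma+\sigma$, where $\sigma$ is the convex hull of at most $n$ points. It is *small* when $z'-z$ and these points are small. When $\sigma=\{(\pi,c)\}$ we call it a *shift by $\pi$*. Since $H$ is supercoercive and uniformly convex on bounded sets, small perturbations change $\varphi$ and $D\varphi$ uniformly little on bounded sets. A perturbation of a minimum of sheets means a perturbation of each of them.

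**Lemma 5.1** *Let $0<s<t$.*

(i) *The function $k_{s,q}-k_{t,p}$ is coercive, uniformly for bounded $p,q$. Given $q_0$ and $r>0$, there is $\gamma>0$ such that it is at least $\gamma$ off $B(0,r)$ for all $p,q$ near $q_0$.*

(ii) *If $u$ is the minimum of finitely many $t$-sheets and $u\le L:=k_{s,q}$, then $L-u$ is bounded away from $0$ off any neighborhood of $[u=L]$.*

**Proof** Let $p':=Dk_{t,p}(x)$, so that $x=t(DH(p')-DH(p))$. The difference in (i) is at least $t\beta(p',p)-s\beta(p',q)$. This is $(t-s)\beta(p',q_0)$ plus an affine function of $p'$, whose coefficients are bounded for bounded $p,q$ and tend to $0$ as $p,q\to q_0$. Now $\|p'\|\to\infty$ as $\|x\|\to\infty$. Also, for $\|x\|\ge r$ and $p$ near $q_0$, the point $p'$ stays away from $q_0$, so that $\beta(p',q_0)\ge c(1+\|p'\|)$ for some $c>0$. This gives (i).

If $(L-u)(x_n)\to0$, then $(x_n)$ is bounded by (i). Along a subsequence converging weakly to some $x$, we get $L(x_n)\to u(x)=L(x)$. Uniform convexity yields $x_n\to x$ along this subsequence. ■

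Consequently, for small $x$ and small perturbations $u'$ of $u$:
$$L(x+\cdot)-u'\ \text{ is uniformly coercive, and is close to } L-u\text{ on bounded sets.} \tag{5.1}$$

**Definition 5.2** A *configuration* for the times $t>s$ consists of finitely many $t$-sheets $\varphi_l$ and a function $L=k_{s,\bar q}$ such that $u:=\min_l\varphi_l\le L$, the set $[u=L]$ of *contact points* is finite, and each sheet is *active* (equal to $L$) at exactly one contact point.

The *slope* of a contact point $x$ is $q:=DL(x)$. The point has *space* $F$ and *depth* $N$ if $\Sigma_l\subset(q+F)\times\mathbb R$ for the sheets active at $x$, and these sheets can be partitioned into $N$ *packets* $J$ such that $q$ is interior, in $q+F$, to $\operatorname{co}\{D\varphi_l(x):l\in J\}$.

Let $x_0$ be such a point, with slope $q_0$, and put $p_l:=D\varphi_l(x_0)$. There is $\theta>0$ such that $\min_{l\in J}\langle p_l-q_0,h\rangle\le-2\theta|h|_F$ for every packet and every $h$. If $\varphi_l'$ is a small shift by $\pi$ of an active sheet, then $\varphi'_l-(p_l+\pi)$ is $F_\perp$-invariant and has a small derivative near $x_0$. So, for some $r>0$ and all small shifts,
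$$\varphi_l'(x+h)-\varphi_l'(x)\le\langle p_l+\pi,h\rangle+\theta|h|_F\qquad\big(|x-x_0|_F,\ |x+h-x_0|_F\le r\big), \tag{5.2}$$
with equality for $h\in F_\perp$.

We take $r$ so small that the other sheets exceed $L$ by a positive constant on $B(x_0,r)$. By Lemma 5.1 and (5.1), the effect of a small perturbation on the contact set can then be examined in each of these balls separately, using only the sheets active at its center. In particular, operations at distinct contact points are independent.

The simplest operation is to *move* the slope $q_0$ to $q_0+\pi$, for any small $\pi$. Shift the active sheets by $\pi$, with constants making them equal to $L$ at $(DL)^{-1}(q_0+\pi)$. By (5.2) and the strict convexity of $L$, this point replaces $x_0$, with the same space and depth. The second operation is the only place where the geometry of $X$ is used.

**Lemma 5.3** *Let $x_0$ be a contact point with space $F$ and depth $3mN$. By an arbitrarily small perturbation of order 2 of its active sheets, $x_0$ can be replaced by $m$ contact points, arbitrarily close to it, each of depth $N$. They have a common space $F'\supset F$ with $\dim F'=\dim F+2$, and their slopes lie in one coset of $F'$.*

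**Proof** *Choice of coordinates.* Let $\tau:=1/(20m^2)$. Take a small $\pi_1\notin F$, and then a small $\varepsilon>0$ with $2\varepsilon<\tau^2$ and $4\varepsilon<d(\pi_1,F)$. Let
$$G(\pi):=t\sum_l\beta(p_l+\pi_1+\pi,\;p_l+\pi_1),$$
the sum being over the active sheets. Apply Proposition 3.2 to the regular functions $G^*$ and $k_{s,q_0}-q_0$, with $F_0=F+\mathbb R\pi_1$. Denote the resulting $p,q$ by $\tilde p,\tilde q$. Below, $\delta$ is taken small along the sequence. Put
$$q:=q_0+\tilde q,\qquad\pi:=\pi_1+\tilde p,\qquad\eta:=\tilde q-\pi,\qquad F':=F+\mathbb R\xi+\mathbb R\eta .$$
Then $v\in F_\perp$, $\langle\eta,v\rangle=0$ and $d(\eta,F)\ge d(\pi_1,F)/2$. Choose $e_0\in F_\perp$, bounded along the sequence, with $\langle\eta,e_0\rangle=1$. Let $e:=\delta e_0-\langle\xi,e_0\rangle v$. The linear forms $a:=\xi/\delta$ and $b:=\eta/\delta$ are dual to $v$ and $e$.

Let $x_*:=(DL)^{-1}(q)$, and for any function $\varphi$ write
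$$\hat\varphi(x):=\delta^{-1}\big(\varphi(x_*+x)-L(x_*)-\langle q,x\rangle\big).$$
The function $\Lambda:=(\hat L)^{F'}$ is convex and nonnegative, with $\Lambda(0)=0$. Since $F'$ is contained in the subspace given by Proposition 3.2, (b) gives $\Lambda(\pm v)\le\varepsilon$. By uniform smoothness, $\delta D\Lambda(x)\to0$ as $x\to0$, uniformly along the sequence. Since $\xi,v\to0$, it follows that $\Lambda(\alpha v+\alpha'e)\le2\varepsilon$ for $|\alpha|\le3/4$ and $|\alpha'|\le1$.

For $i=1,\dots,m$ let $a_i:=i\tau$ and $y_i:=a_iv+a_i^2e$. Write $\delta D\Lambda(y_i)=\zeta+\mu\xi+\mu'\eta$ with $\zeta\in F$. The preceding bound gives $|\mu|=|\langle D\Lambda(y_i),v\rangle|\le4\varepsilon$. Hence $\zeta\to0$ and $\mu'\to0$, and
$$\langle D\Lambda(y_i),x-y_i\rangle\ge-\frac\theta{2\delta}|x|_F-4\varepsilon|a(x)-a_i|-\frac14|b(x)-a_i^2| . \tag{5.3}$$

*The new sheets.* Assign to each $i$ a set of $N$ triples of packets, each triple consisting of a central, a right and a left packet. We perturb the sheets so that, on $F_\perp$,
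$$\hat\varphi'_l=\Lambda(y_i)+(b-a_i^2)-2a_i(a-a_i)\qquad\text{(central)},$$
$$\hat\varphi'_l=\Lambda(y_i)-(b-a_i^2)+\chi_l\big(\pm(a-a_i)\big)\qquad\text{(right, left)}.$$
Here $\chi_l$ is convex, $\chi_l(0)=0$, and $\chi_l(\alpha)$ is within $\varepsilon$ of $|\alpha-2\tau/5|-2\tau/5$. As an exception, we take $\chi_l(\alpha)=-\alpha$ for the right packets of $i=m$ and the left packets of $i=1$.

The central sheets are shifts by $\tilde q+\eta-2a_i\xi$, and the exceptional ones are shifts by $\pi\mp\xi$. For any other sheet, with data $(z,\Sigma)$, let $n:=x_0+z-tDH(p_l)$. The pair $(p_l,c_l)$ which is optimal at $x_0$ maximizes $\langle p,n\rangle+c$ on $\Sigma$. Take
$$z':=n+tDH(p_l+\pi)-x_*,\qquad\Sigma':=\Sigma+(\pi,0)+[-1,1]\,(\xi,-\langle\xi,n\rangle).$$
Up to a constant, the objective at $x_*$ is now $\langle p,n\rangle+c-t\beta(p,p_l+\pi)$. Its linear part is maximal on the whole segment through $(p_l+\pi,c_l)$. Moreover
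$$t\beta(p_l+\pi\pm\xi,\,p_l+\pi)\le\Delta_\xi G(\tilde p)\le\varepsilon\delta .$$
So on $F_\perp$ the new $\hat\varphi$ is, up to a constant, $-b+\kappa(a)$, with $\kappa$ convex and $|a|-\varepsilon\le\kappa(a)\le|a|$. Translating by $(a_i\pm2\tau/5)v$ and adding a constant gives the required sheet. All these perturbations are as small as we wish.

*Verification.* At $y_j$, $j\ne i$, a central sheet assigned to $i$ is at least $(a_j-a_i)^2\ge\tau^2$. A right or left sheet is at least $\tau/5-\varepsilon-\tau/20$ there. Both bounds exceed $2\varepsilon\ge\Lambda(y_j)$.

Next, convexity gives $\chi_l(\alpha)\le-\alpha/2$ on $[0,\tau/2]$. In the exceptional cases this holds on $\mathbb R_+$. Let $x_*+x\in B(x_0,r)$, let $a_i$ be nearest to $a(x)$, and put $\alpha:=|a(x)-a_i|$ and $b':=b(x)-a_i^2$. Each new sheet is a maximum of small shifts by elements of $\tilde q+\mathbb R\xi+\mathbb R\eta$. So (5.2) applies to the increment from $x_*+a(x)v+b(x)e$ to $x_*+x$, which is annihilated by $\xi$ and $\eta$. Since $2a_i\le1/10$, the minimum of $\hat\varphi'_l(x)-\Lambda(y_i)$ over any triple assigned to $i$ is at most
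$$-\frac\theta\delta|x|_F+\min\Big(b'+\frac\alpha{10},\,-b'-\frac\alpha2\Big)\le-\frac\theta\delta|x|_F-\frac{|b'|}3-\frac\alpha{10}.$$

By (5.3), the minimum of the triple lies below the tangent of $\Lambda$ at $y_i$ by a positive multiple of $|x-y_i|_{F'}$. Finally, $\hat L\ge\Lambda$, with equality at exactly one point of $y_i+F'_\perp$. It corresponds to the point $x_i$ with $DL(x_i)=q+\delta D\Lambda(y_i)\in q+F'$, which is close to $x_0$. The $\hat\varphi_l'$ are $F'_\perp$-invariant. So the $x_i$ are the new contact points, and each triple forms a packet. ■

The next lemma transfers the freedom of perturbation to the next stage. Given a configuration, we write
$$Cg(x):=\inf_y\big(L(x+y)-g(y)\big).$$

**Lemma 5.4** *Suppose the contact points $x_i$ have slopes $q_i$, spaces $F_i$ and depth 4. Consider the $s$-sheets*
$$\psi_i(x):=\max_{p\in q_i+F_i}\big(\langle p,x\rangle-s\beta(p,q_i)\big),$$
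*with data $z_i=sDH(q_i)$ and $\Sigma_i=(q_i+F_i)\times\{-k_s(z_i)\}$. There is $r'>0$ such that every small perturbation $(\psi'_i)$ of order 4 satisfies $\min_i\psi_i'=Cu'$ on $B(0,r')$, where $u'$ is obtained from $u$ by shifts which tend to $0$ with the perturbation.*

**Proof** Write $L=k_s(w+\cdot)-k_s(w)$, so that $z_i=w+x_i$. Let $\psi_i'$ have data $z_i'$ and
$$\Sigma_i'=(F_i\times\{0\})+\operatorname{co}\{(q_i+\pi_\nu,c_\nu):\nu=1,\dots,4\}.$$
Shift the $\nu$-th packet of $x_i$ by $\pi_\nu$, so that its sheets take the value $-c_\nu-k_s(w)$ at $x'_i:=z'_i-w$.

Let $x$ be small and let $(p,c)$ be optimal for $\psi_i'(x)$. Then $p$ is close to $q_i$, so its component in $F_i$ has norm at most $\theta$. For $x_i'+h\in B(x_i,r)$, (5.2) gives
$$\begin{aligned}L(x+x_i'+h)-u'(x_i'+h)&\ge k_s(x+z_i'+h)+\max_\nu\big(c_\nu-\langle q_i+\pi_\nu,h\rangle\big)+\theta|h|_{F_i}\\&\ge k_s(x+z'_i+h)+c-\langle p,h\rangle\ \ge\ \psi_i'(x).\end{aligned}$$
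For the small vector $h:=sDH(p)-x-z_i'$, optimality means that $(p,c)$ maximizes $c-\langle p,h\rangle$ on $\Sigma_i'$. Then $h\in(F_i)_\perp$ and all three inequalities are equalities. By Lemma 5.1 and (5.1), points outside the balls $B(x_i,r)$ do not contribute to $Cu'(x)$. ■

It remains to make the next kernel touch the new corner.

**Lemma 5.5** *Let $0<s'<s$, let $q_0,\bar p\in X^*$ and let $\theta,R>0$. There are $q_0'$ and $q$ arbitrarily close to $q_0$, and $\rho>0$, with the following property. Suppose $F$ contains $q_0',q,\bar p$. Let $p_0\in F\cap B(q_0',\rho)$, and let $P\subset F\cap B(0,R)$ be finite with $\operatorname{co}P\supset F\cap\overline B(\bar p,\theta)$. Then $q$ is interior in $F$ to $\operatorname{co}(P\cup\{p_0\})$, and*
$$V:=\min_{p\in P\cup\{p_0\}}k_{s,p}^F<k_{s',q}\quad\text{on }X\setminus\{0\}.$$

**Proof** Choose $r$ such that $k_{s,p}(h)\le\langle p,h\rangle+\theta\|h\|/4$ for $\|p\|\le R$ and $\|h\|\le r$. For small $\lambda>0$, Stegall's theorem gives $p'\in B(\bar p,\theta/4)$ such that
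$$k_{s',q_0}-(1-\lambda)k_{s,q_0}-\lambda p'$$
has a strong minimum on $\overline B(0,2r)$, at some point $z$. By Lemma 5.1(i), $z\to0$ as $\lambda\to0$. Put $q_0':=Dk_{s,q_0}(z)$ and $q:=Dk_{s',q_0}(z)=(1-\lambda)q_0'+\lambda p'$. Then $k_{s',q}-(1-\lambda)k_{s,q'_0}-\lambda p'$ has on $\overline B(0,r)$ the strong minimum $0$, at $0$.

For $F,P,p_0$ as in the statement we have $p'\in F$. On $\overline B(0,r)$, the minimum over $P$ is at most $\bar p-\frac34\theta|\cdot|_F$. Hence, on this ball,
$$V\le(1-\lambda)k^F_{s,p_0}+\lambda p'-\tfrac12\lambda\theta|\cdot|_F .$$
If $\rho\le\lambda\theta/4$, there is $r_0>0$, independent of $F$ and $p_0$, such that $k_{s,p_0}^F\le q_0'+\frac12\lambda\theta|\cdot|_F$ on $B(0,r_0)$. So $V(h)\le\langle q,h\rangle<k_{s',q}(h)$ for $0<\|h\|<r_0$. For $r_0\le\|h\|\le r$, the strong minimum gives the strict inequality once $\rho$ is small. For $\|h\|\ge r$ it follows from Lemma 5.1(i).

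Finally, the convex hull contains the ball of $F$ with center $(1-\lambda)p_0+\lambda\bar p$ and radius $\lambda\theta$. This center is within $\lambda\theta/2$ of $q$. ■

Now let $t_1>\dots>t_n>0$. Let $\mathcal R_1:=I_{t_1}(\mathcal L)$, and let $\mathcal R_{j+1}$ be the set of functions $x\mapsto\inf_y(k_{t_{j+1}}(x+y)-g(y))$ with $g\in\mathcal R_j$. These sets are stable under translations and addition of constants. Up to the involution of section 2, $\mathcal R_n$ is the range of the alternating product $\cdots I_{t_3}S_{t_2}I_{t_1}$.

**Proposition 5.6** *For each $j<n$ there is an integer $d$ such that, for every $N$, some configuration $(u,L)$ for the times $t_j>t_{j+1}$ has the following properties:*

(c1) *its only contact point is $0$, with depth $N$ and a space of dimension at most $d$;*

(c2) *there are $r,\gamma>0$ such that, for every small perturbation $u'$ of order 4, some $g\in\mathcal R_j$ satisfies $g=u'$ on $B(0,r)$ and $g\le L-\gamma$ elsewhere.*

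Before the proof we note a consequence of (c1) and (c2). By Lemma 5.1, (5.1) and the inclusion $g\in\mathcal L$, for small $x$ the infima defining $Cg(x)$ and $Cu'(x)$ may be restricted to $B(0,r)$. So there is $\rho_0>0$, independent of the small perturbation, such that
$$Cg\in\mathcal R_{j+1},\qquad Cg=Cu'\ \text{ on }B(0,\rho_0),\qquad Cg\le L-u'(0)\ \text{ on }X. \tag{5.4}$$

**Proof** For $j=1$, take $d=0$, $L=k_{t_2}$ and $N$ copies of the null sheet, with $z=0$ and $\Sigma=\{(0,0)\}$. By the minimax theorem, a small perturbation of this sheet is the image under $I_{t_1}$ of the function $\max_{(\pi,c)\in\sigma}(\langle\pi,\cdot+z'\rangle+c)\in\mathcal L$. So $g=u'$ satisfies (c2).

Suppose the assertion holds for some $j<n-1$, with the integer $d$. Let $s:=t_{j+1}$, $s':=t_{j+2}$ and $d':=d+8$. Given $N$, put $m:=2d'N(d+3)$. Start from a configuration $(u,L)$, $L=k_{s,\bar q}$, satisfying (c1) and (c2) with depth $36N(m+1)$. All the operations below are taken small enough for (5.4) to apply, and all slopes stay as close to $\bar q$ as we wish.

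By Lemma 5.3, split $0$ into $m+1$ contact points of depth $12N$. Their slopes $q_0,\dots,q_m$ lie in a coset of their space $F_1$, and $\dim F_1\le d+2$. By Tverberg's theorem, $q_1,\dots,q_m$ can be partitioned into $2d'N$ parts whose convex hulls contain a common point $\bar p$. Fix a small $\rho_1>0$ such that each of these $m$ slopes can be moved by any vector of norm at most $\rho_1$.

Apply Lemma 5.5 with $\theta:=\rho_1/d'$ and $R:=\|\bar q\|+1$, obtaining $q_0'$, $q$ and $\rho$. Move $q_0$ to $q_0'$. Then split this contact point into $N$ points of depth 4 with slopes in $B(q_0',\rho)$. Let $F$ be spanned by their space, one of their slopes, $q_0'$, $q$ and $\bar p$. Then $F\supset F_1$ and $\dim F\le d'$.

Using an Auerbach basis, choose $e_1,\dots,e_{d'}$ in the unit ball of $F$ such that $\operatorname{co}\{\pm e_\nu\}$ contains the ball of $F$ of radius $1/d'$. Arrange the Tverberg parts in $N$ groups of $2d'$. In each group, move the parts by the respective vectors $\pm\rho_1e_\nu$. Each group then becomes a set $P$ as in Lemma 5.5. Pair each group with one of the $N$ slopes near $q_0'$.

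Call $u_2$ the resulting minimum of sheets. It is an $F_\perp$-invariant perturbation of $u$ of order 4. Denote its slopes again by $q_i$, and let the $\psi_i$ be as in Lemma 5.4. Put $L':=k_{s',q}$. Both $\min_i\psi_i$ and $Cu_2$ are $F_\perp$-invariant and lie below every $k_{s,q_i}$. So both lie below $V:=\min_ik^F_{s,q_i}$, and $V<L'$ off $0$ by Lemma 5.5. We have $\psi_i(0)=0$ and $D\psi_i(0)=q_i$, so the same lemma shows that the $N$ pairings give packets. Thus $((\psi_i),L')$ satisfies (c1) with the integer $d'$.

Let $(\psi_i')$ be a small perturbation of order 4. Let $u'$ and $r'<\rho_0$ be given by Lemma 5.4, and let $g$ be associated with $u'$ by (c2). By (5.4), $Cg\in\mathcal R_{j+1}$ coincides with $\min_i\psi'_i$ on $B(0,r')$. On $B(0,\rho_0)\setminus B(0,r')$ it is uniformly close to $Cu_2\le V$, and $L'-V$ is bounded away from $0$ there by Lemma 5.1(ii). Off $B(0,\rho_0)$ we have $Cg\le k_{s,\bar q}-u'(0)$. By Lemma 5.1(i) this lies below $L'$ by a positive constant, since $q$ is close to $\bar q$ and $u'(0)$ is small. This proves (c2) for $j+1$. ■

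**Theorem 5.7** *Suppose $X$ is not Hilbertizable and $k$ is regular. Let $R$ be any finite product of operators $I_t$ and $S_t$, with arbitrary positive times. Then there is a bounded $f\in\mathcal L$ such that $Rf$ fails to be Gâteaux differentiable at some point.*

**Proof** We first reduce to decreasing times, by the cancellation rule behind the path reduction in [7]. By (2.1), $I_aS_bI_c=I_{a-b+c}$ when $b\le\min(a,c)$, and similarly with $I$ and $S$ exchanged. Take $T$ larger than the sum of the times in $R$. Simplify $RI_T$ as far as possible by this rule and the semigroup law. The time of the rightmost factor remains larger than the sum of the others. We reach an alternating product $\cdots S_{t_2}I_{t_1}$ in which every inner time exceeds one of its neighbors. Hence $t_1>\dots>t_n$.

The range of this product is contained in that of $R$, so it suffices to find a nondifferentiable member of $\mathcal R_n$. If $n=1$, take $-\|\cdot\|$. Otherwise apply Proposition 5.6 with $j=n-1$ and $N=24$, and split the contact point into two points of depth 4. By Lemma 5.4 and (5.4), some member of $\mathcal R_n$ coincides near $0$ with $\min(\psi_1,\psi_2)$. Here $\psi_1(0)=\psi_2(0)$ and $D\psi_1(0)\ne D\psi_2(0)$, so it is not Gâteaux differentiable at $0$.

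Since $k$ is supercoercive, the values of $Rf$ near a point depend only on the values of $f\in\mathcal L$ on a bounded set. So $f$ may be truncated. ■

## 6 Application to Regularization

We now show that the restrictions in Theorems 4.2 and 5.7 on the number of factors and on the kernels cannot simply be dropped. The first proof follows the idea of [14]: we control the derivatives along sets of approximate solutions which are stable under small changes of the parameter.

**Theorem 6.1** *Let $k$ be a regular function on a (superreflexive) space $X$. There is a summable sequence $(t_n)$ of positive numbers such that, for all $\lambda>0$ and $f\in\mathcal L$, the functions*
$$I_{\lambda t_1}f,\quad S_{\lambda t_2}I_{\lambda t_1}f,\quad I_{\lambda t_3}S_{\lambda t_2}I_{\lambda t_1}f,\ \dots$$
*converge uniformly to a function $R_\lambda f\in\mathcal L$ with a uniformly continuous derivative. Moreover $|R_\lambda f-f|\le C\lambda$, with $C$ independent of $f$ and $\lambda$.*

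**Proof** By scaling we may take $\lambda=1$. Choose $a$ with $k(x)\ge\|x\|+1$ for $\|x\|\ge a$. For $g\in\mathcal L$, the $t/2$-approximate solutions in $I_tg(x)$ and $S_tg(x)$ lie in $B(x,at)$. So these operators change $g$ by at most $at$. Also, if $g-p$ has rate $\varepsilon$ on $B(x,r+at)$ for some $p\in X^*$, then $I_tg-p$ and $S_tg-p$ have rate $\varepsilon$ on $B(x,r)$.

We claim that for each $\varepsilon>0$ there is $c>0$ with the following property. If $s/t$ is small, $g\in I_t(\mathcal L)$ and $x\in X$, then $S_sg-p$ has rate $\varepsilon$ on $B(x,cs)$ for some $p$.

Choose $\eta\in(0,1)$ such that $Dk$ varies by at most $\varepsilon$ between points of $B(0,a+1)$ at distance at most $2\eta$. Choose $\gamma\in(0,1/2)$ such that
$$\tfrac12k(y)+\tfrac12k(y')-k\big(\tfrac12(y+y')\big)\ge2\gamma\qquad\text{for }y,y'\in B(0,a),\ \|y-y'\|\ge\eta .$$
The function $g$ inherits the upper bounds for the second differences of $k_t$. So, for $s/t$ small, $\Delta_hg<2\gamma s$ whenever $\|h\|\le as$. Comparison with the midpoint then shows that the set $A$ of $\gamma s$-maximizers of $g-k_s(\cdot-x)$ has diameter at most $\eta s$.

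If $c\le\eta$ is small, $A$ contains the $\gamma s/2$-maximizers corresponding to any $x'\in B(x,cs)$. On this ball, $S_sg$ is therefore the supremum of the functions $g(y)-k_s(y-\cdot)$ with $y\in A$. Their derivatives are within $\varepsilon$ of $p:=Dk((y_0-x)/s)$, for any fixed $y_0\in A$. This proves the claim. It also holds with $I$ and $S$ exchanged.

Let $c_n$ correspond to $\varepsilon=1/n$. Choose $(t_n)$ decreasing so fast that the claim applies to $(t,s)=(t_n,t_{n+1})$ and that $a\sum_{i>n+1}t_i\le c_nt_{n+1}/2$. The products then converge uniformly, and $C=a\sum t_n$ is suitable. For all $x$ and $n$ there is $p_n(x)$ such that $R_1f-p_n(x)$ has rate $1/n$ on $B(x,c_nt_{n+1}/2)$. Hence $(p_n(x))$ is a Cauchy sequence and its limit is the derivative of $R_1f$ at $x$. This derivative varies by at most $2/n$ on each of these balls. ■

Our last result uses an additivity property of Brezis–Lieb type [4]. Let $X$ be separable and reflexive. Let $k:X\to\mathbb R_+$ be convex, supercoercive and bounded on bounded sets, and suppose:

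(m1) $k(h)=o(\|h\|)$ as $h\to0$, and $k(h)\to0$ implies $h\to0$;

(m2) $k(y+h_n)-k(y)-k(h_n)\to0$ for every $y$ and every weakly null sequence $(h_n)$.

These conditions hold for $k=\|\cdot\|^p$ on $\ell_p$, $1<p<\infty$. They also hold on any $\ell_p$-sum of a sequence of finite dimensional spaces, which need not be superreflexive. Choose a Hilbert space $Z$ compactly and densely embedded in $X$. Let $Q$ be the square of its norm, extended by $+\infty$.

**Theorem 6.2** *Under these assumptions, for each $\lambda>0$ the operator*
$$R_\lambda:=I_{2\lambda Q}\,(S_{\lambda Q}S_{2\lambda k})\,I_{\lambda k}$$
*is a product of three convolutions which maps $\mathcal L$ into the functions of class $C^1$. Moreover $R_\lambda f\to f$ uniformly as $\lambda\to\infty$. In particular, on $\ell_p$, $1<p<\infty$, $p\ne2$, the least number of convolutions in a regularizing product is three.*

**Proof** The two middle factors merge. Convergence follows from $\sup_h(\|h\|-\lambda k(h))\to0$ and the same fact for $Q$. To prove smoothness we may take $\lambda=1$.

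Let $g_1:=I_kf$. By (m2), $g_1(y+h_n)\le g_1(y)+k(h_n)+o(1)$ for weakly null $(h_n)$. Hence
$$g_1(y+h_n)-2k(y+h_n-x)\le g_1(y)-2k(y-x)-k(h_n)+o(1).$$
By reflexivity and (m1), every maximizing sequence for $g_2(x):=S_{2k}g_1(x)$ has a norm convergent subsequence.

Call a function $g$ *flat* if $\tau_n^{-1}(g(x_n+\tau_nh_n)-g(x_n))\to0$ whenever $(x_n)$ converges in norm, $\tau_n\to0_+$ and $(h_n)$ is weakly null. A one-sided estimate suffices for this, since $x_n$ and $x_n+\tau_nh_n$ may be exchanged. The function $k$ is flat: by convexity and (m2), the upper limit of its quotient is at most $\limsup_nk(\tau h_n)/\tau$ for every $\tau>0$, and (m1) applies.

To see that $g_2$ is flat, take $\tau_n^2$-maximizers $y_n$ for $g_2(x_n)$. They form a maximizing sequence at $\lim x_n$, so they are relatively compact. Using the same $y_n$ at $x_n+\tau_nh_n$, we get the lower estimate from the flatness of $k$. Next, $S_Q$ and $I_{2Q}$ preserve flatness in $\mathcal L$. Here one keeps the almost optimal displacements $y_n-x_n$ fixed; they are bounded in $Z$, hence relatively compact in $X$. So $g:=R_1f$ is flat.

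Apply Example 2.1, with $I$ and $S$ exchanged, on each coset of $Z$. It gives linear forms $\ell_x$ with
$$|g(x+h)-g(x)-\ell_x(h)|\le2Q(h)\qquad\text{for }h\in Z.$$
They extend to elements of the unit ball of $X^*$, and $x\mapsto\ell_x(h)$ is continuous. Let $x_n\to x$, $\tau_n\to0_+$ and $h_n\to h$ weakly. By the density of $Z$ and flatness,
$$\tau_n^{-1}\big(g(x_n+\tau_nh_n)-g(x_n)\big)\to\ell_x(h).$$
Since $X$ is reflexive, $g$ is strictly differentiable at every point, hence of class $C^1$. The last assertion follows from Theorem 4.2. ■

The last step of this proof also shows that $I_{2Q}S_Qf$ is Gâteaux differentiable for every $f\in\mathcal L$ on any separable Banach space. So Fréchet differentiability is essential in Theorem 4.2. We have not determined which spaces admit a regularizing product of three or more convolutions with unrelated kernels; the case of $L_p(0,1)$, $1<p<\infty$, $p\neq2$, is left open.
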